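# How many neurons can be active before an analog LASSO network with a ±1 measurement matrix loses asymptotic stability?

Claude

*Autonomous unpublished manuscript*

**Abstract** The stability proof of the Lagrange programming neural network for the LASSO problem (LASSO–LPNN) needs the columns of the active neurons to be linearly independent. The network selects these columns itself. This paper asks how many it can safely select from an $m\times n$ measurement matrix with $\pm1$ entries. For every such matrix with $2m\le n<m2^m$, an open set of observations produces an optimal equilibrium that has at most $m-\lfloor\log_2(n/m)\rfloor$ active neurons and is not asymptotically stable. A random matrix attains this limit up to an additive 2, with high probability, when $m$ is large and $n\le\exp(m^{1/500})$. Namely, for every $l_1$ budget and every observation outside finitely many hyperplanes, each equilibrium with a positive multiplier and at most $m-\log_2(3n/m)$ active neurons is locally exponentially stable and outputs the unique LASSO solution. In the same range, the proof determines up to an additive 2 the smallest dimension of a non-simplex face of a random symmetric $\pm1$ polytope.

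**Keywords** Analog neural network · LPNN · LASSO · Random sign matrix · Random polytope

## 1 Introduction

An analog neural network solves an optimization problem by settling at an equilibrium of a differential equation. The Lagrange programming neural network (LPNN) [1] does so for smooth constrained problems. The local competition algorithm [2, 3] uses hidden states to handle an $l_1$ penalty. Wang, Lee, Feng and Leung [4] combined the two ideas in the LASSO–LPNN, and a globally stable relative for sparse approximation was given in [5].

The stability proof in [4] uses a rank condition. If $\Phi$ is the $m\times n$ measurement matrix and $\Gamma$ is the set of the $n_a$ active neurons, then the submatrix $\Phi_\Gamma$ must have rank $n_a$. The proof assumes $n_a<m$ and appeals to the fact that a random $\pm1$ matrix has full rank with high probability. That fact concerns columns fixed in advance, whereas $\Gamma$ depends on $\Phi$. Hence it is natural to ask how far below $m$ the number of active neurons must stay for the rank condition to hold.

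For matrices with a continuous joint distribution there is no difficulty, because the LASSO solution is almost surely unique for every observation [6]. For $\pm1$ matrices with $n>m$, uniqueness always fails for some observation, as noted by Schneider and Tardivel [7]. Uniqueness of a given solution can be tested by the criterion in [8].

Two kinds of guarantees that are uniform in the observation follow from earlier work. The neighborliness of random $\pm1$ polytopes [9] covers $n_a$ up to a small multiple of $m/\log(en/m)$. Faces of fixed dimension were studied in [10]. The closest result is due to Ferber, Sah, Sawhney and Zhu [11]. For fixed $0<\delta<1$, with high probability every $(1-\delta)m$ columns are independent if $n\le m^{1+1/(2-2\delta)-o(1)}$, and this exponent is sharp.

Thus, for $n=m^2$, some $0.6m$ columns are already dependent. No estimate that treats all sets of columns alike can pass this barrier, however precisely singularity probabilities are known [12–14].

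We show that, for almost every observation, the network avoids these dependent sets until it has about $m-\log_2(n/m)$ active neurons.

- For every $\pm1$ matrix with $2m\le n<m2^m$, asymptotic stability fails on an open set of observations with $n_a\le m-\lfloor\log_2(n/m)\rfloor$ (Theorem 2).
- For a random $\pm1$ matrix with $m$ large and $m<n\le\exp(m^{1/500})$, the following holds with high probability. For every budget and almost every observation, each equilibrium with a positive multiplier and $n_a\le m-\log_2(3n/m)$ is locally exponentially stable (Theorem 4).

The second statement is the main result. Its range contains every $n>m$ that is polynomial or quasi-polynomial in $m$.

The proof joins two lines of work. As in the study of random $0/1$ polytopes [15, 16], the centroid of a face of high codimension has large relative entropy. This nearly cancels the number of ways to choose its columns, at the price of making the rows biased. The biased rows are handled by a version of Tikhomirov's threshold and inversion of randomness method [13], carried out modulo powers of 3. It uses the sampling idea of [12] and the Fourier method of [17]. Kernel vectors were counted modulo a prime in [11, 18], and prime powers are used for another model in [19].

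Section 2 reviews the network and the tools. Section 3 relates stability to rank and gives the obstruction. Section 4 treats random matrices. Section 5 contains an example, and Section 6 concludes.

## 2 Background

### 2.1 LASSO–LPNN

Let $A\in\{\pm1\}^{m\times n}$ have columns $a_i$, and let $\Phi=A/\sqrt m$ have columns $\phi_i$. Given an observation $r\in\mathbb R^m$ and a budget $\eta>0$, the LASSO problem is

$$\min_x\|r-\Phi x\|_2^2\quad\text{s.t. }\|x\|_1\le\eta. \tag{1}$$

The network of [4] has hidden states $u\in\mathbb R^n$, outputs $x_i=\operatorname{sign}(u_i)\max(|u_i|-1,0)$, and a multiplier $\lambda$. Its dynamics are

$$\frac{du}{dt}=2\Phi^{\mathrm T}(r-\Phi x)-\lambda(u-x),\qquad \frac{d\lambda}{dt}=\|x\|_1-\eta. \tag{2}$$

We call an equilibrium *positive* if $\lambda>0$. The relation between $u$ and $x$ is equivalent to $u-x\in\partial\|x\|_1$. Hence the positive equilibria are exactly the points $(u,\lambda)=(x+A^{\mathrm T}y,\lambda)$ with

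$$r=\Phi x+\tfrac12\lambda\sqrt m\,y,\qquad A^{\mathrm T}y\in\partial\|x\|_1,\qquad\|x\|_1=\eta,\qquad\lambda>0. \tag{3}$$

These are Karush–Kuhn–Tucker conditions, so $x$ solves (1). By [4, Theorem 2], a positive equilibrium exists whenever

$$\eta\,\|\Phi^{\mathrm T}\Phi\|_2<\|\Phi^{\mathrm T}r\|_2. \tag{4}$$

**Definition 1** The *active set* is $\Gamma=\{i:x_i\ne0\}$, and $n_a=|\Gamma|$. For $y$ with $\|A^{\mathrm T}y\|_\infty=1$, the *saturated set* is $E(y)=\{i:|a_i^{\mathrm T}y|=1\}$.

At a positive equilibrium we write $E=E(y)$ and $\sigma=A^{\mathrm T}y$. Then $\Gamma\subseteq E=\{i:|u_i|\ge1\}$.

### 2.2 Probabilistic tools

Throughout, $X$ is a random sign vector with independent entries, independent of $A$. Under $P_\zeta$ each entry has mean $\zeta$, so $P_0$ is the uniform law. Logarithms are natural unless a base is shown. For $t\in[-1,1]$ and $z\in[-1,1]^m$, put

$$\iota(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)\ge \tfrac{t^2}2,\qquad I(z)=\sum_j\iota(z_j).$$

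Besides Chernoff's bound, we use three standard facts.

**(F1)** (Odlyzko [20]) Let $V$ be a $d$-dimensional subspace of $\mathbb R^N$ or $\mathbb F_3^N$. Then $P_\zeta(X\in V)\le((1+|\zeta|)/2)^{N-d}$. Indeed, some $d$ coordinates determine the others on $V$.

**(F2)** (The $\varepsilon$-net theorem [21]) Take $n$ independent points from a law on $\mathbb R^m$, and let $p\ge8/n$. The probability that some open half-space of measure greater than $p$ contains none of them is at most $2(2n+1)^{m+1}2^{-pn/2}$.

**(F3)** (Efron–Stein [22]) Let $Z$ be a square-integrable function of independent variables, and obtain $Z^{(j)}$ by resampling the $j$th variable. Then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z^{(j)})_+^2$.

## 3 LASSO–LPNN with a ±1 matrix

### 3.1 Properties of equilibria

We first reduce stability to a question about rank. The linearization in part (a) below is that of [4]. Part (c) is the constrained form of an observation of Tibshirani and Taylor [23].

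**Theorem 1** *Fix $\Phi$ and $\eta>0$.*

*(a) If a positive equilibrium has $E=\Gamma$ and $\operatorname{rank}\Phi_\Gamma=n_a$, then it is locally exponentially stable, and its output is the unique solution of (1).*

*(b) If a positive equilibrium has $\operatorname{rank}\Phi_\Gamma=\operatorname{rank}\Phi_E<|E|$, then it lies on a nontrivial segment of positive equilibria. In particular, it is not asymptotically stable.*

*(c) For $r$ outside a finite union of affine hyperplanes, every positive equilibrium has $\operatorname{rank}\Phi_\Gamma=\operatorname{rank}\Phi_E$.*

*Proof* (a) No $|u_i|$ equals 1, so (2) is smooth near the equilibrium. In the variables $(u_\Gamma,\lambda,u_{\Gamma^c})$ the Jacobian is block triangular, with diagonal blocks

$$\begin{pmatrix}-2\Phi_\Gamma^{\mathrm T}\Phi_\Gamma&-\sigma_\Gamma\\ \sigma_\Gamma^{\mathrm T}&0\end{pmatrix}\quad\text{and}\quad-\lambda\,\mathrm{Id}.$$

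An eigenvector $(v,\omega)$ of the first block has $v\neq0$, because $\sigma_\Gamma\ne0$. Its eigenvalue $\alpha$ satisfies

$$\operatorname{Re}\alpha\,(\|v\|_2^2+|\omega|^2)=-2\|\Phi_\Gamma v\|_2^2<0.$$

This gives exponential stability.

By strict convexity in $\Phi x$, any solution $x'$ of (1) has $\Phi x'=\Phi x$. Hence $\sigma^{\mathrm T}x'=\sigma^{\mathrm T}x=\eta\ge\|x'\|_1$. So $x'$ is supported on $E=\Gamma$, and $x'=x$.

(b) If $\Phi_\Gamma$ has dependent columns, take a nonzero $v\in\ker\Phi$ supported on $\Gamma$. Otherwise there is an $i\in E\setminus\Gamma$, and $\phi_i$ lies in the span of $\Phi_\Gamma$. In that case take $v\in\ker\Phi$ supported on $\Gamma\cup\{i\}$ with $v_i=\sigma_i$.

In both cases $\sigma^{\mathrm T}v=y^{\mathrm T}Av=0$. Therefore $x+tv$ satisfies (3), with the same $y$ and $\lambda$, for all small $t\ge0$.

(c) Suppose that $i\in E$ and that $\phi_i$ is not in the span of $\Phi_\Gamma$. Fix $l\in\Gamma$. Let $\Pi$ be the orthogonal projection onto the complement of the span of the vectors $\sigma_j\phi_j-\sigma_l\phi_l$, $j\in\Gamma$.

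By (3), $r-\Phi x=\Pi(r-\eta\sigma_l\phi_l)$, and this vector is orthogonal to $\sigma_i\phi_i-\sigma_l\phi_l$. Thus

$$\big[\Pi(\sigma_i\phi_i-\sigma_l\phi_l)\big]^{\mathrm T}(r-\eta\sigma_l\phi_l)=0.$$

The vector in brackets is nonzero, so this equation defines a hyperplane. There are finitely many choices of $\Gamma$, $i$, $l$ and the signs. □

**Definition 2** An observation is *regular* for $(\Phi,\eta)$ if it lies on none of these hyperplanes.

For instance, let $r=\Phi x_0+\xi$, where $\xi$ is nondegenerate Gaussian noise independent of $(\Phi,x_0,\eta)$. Then $r$ is almost surely regular.

### 3.2 An obstruction for every matrix

The next theorem uses the pigeonhole argument that, for two rows, is recalled in the introduction of [11].

**Theorem 2** *Let $A\in\{\pm1\}^{m\times n}$ with $2m\le n<m2^m$, and put $h_0=\lfloor\log_2(n/m)\rfloor$. For every $\eta>0$ there is a nonempty open set of observations, all satisfying (4), for which the network has a positive equilibrium with $n_a\le m-h_0$ that is not asymptotically stable.*

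*Proof* Up to sign, there are $2^{h_0}$ patterns on the first $h_0+1$ rows. Hence at least $n2^{-h_0}\ge m$ columns begin with $\pm\pi$ for one pattern $\pi$. Put $y=(\pi,0)/(h_0+1)$ and $\sigma=A^{\mathrm T}y$. Then $\|\sigma\|_\infty=1$, and $E=E(y)$ consists of exactly these columns. Their span $V$ has dimension at most $m-h_0<|E|$.

Choose $\Gamma\subset E$ indexing a basis of $V$, and consider

$$r=\Phi x+t(y+w).$$

Here $x$ has support $\Gamma$, signs $\sigma_\Gamma$ and $l_1$-norm $\eta$. The vector $w\in V^\perp$ is small, and $t>2\sqrt m\,\eta\|\Phi^{\mathrm T}\Phi\|_2$.

The first term of $r$ ranges over a relatively open subset of a translate of $V\cap y^\perp$. The second ranges over an open subset of the orthogonal complement $V^\perp\oplus\mathbb Ry$. So these observations form an open set. They satisfy (4), since

$$\|\Phi^{\mathrm T}r\|_2\ge t/\sqrt m-\eta\|\Phi^{\mathrm T}\Phi\|_2.$$

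For small $w$ we have $\|A^{\mathrm T}(y+w)\|_\infty=1$ and $E(y+w)=E$. Thus (3) holds with $y+w$ and $\lambda=2t/\sqrt m$, and Theorem 1(b) applies. □

At the other points of the segment constructed in Theorem 1(b), one more neuron is active and $\Phi_\Gamma$ is rank deficient. If $n\ge4m$, these points still have $n_a<m$. So the assumption $n_a<m$ does not imply the rank condition for any $\pm1$ matrix of such a size.

## 4 Properties of the network with a random ±1 matrix

In this section $A$ is uniform on $\{\pm1\}^{m\times n}$, $m$ is larger than an absolute constant, and

$$m<n\le\exp(m^{1/500}). \tag{5}$$

An event is *overwhelming* if its probability is at least $1-e^{-\gamma m}$ for an absolute constant $\gamma>0$. We use the parameters

$$L=\log n,\qquad \varepsilon=m^{-1/10},\qquad s=\frac m{4L},\qquad b=\frac{24L}{\varepsilon^2},\qquad h=\Big\lceil\log_2\frac{3n}m\Big\rceil.$$

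**Definition 3** A *signed submatrix* $M$ is obtained by selecting $k$ columns of $A$ and multiplying each by a sign. Its *centroid* $z\in[-1,1]^m$ is the average of its columns.

### 4.1 Typical properties of the matrix

**Lemma 1** *The following properties hold with overwhelming probability.*

*(T1) Every nonzero $c\in\mathbb F_3^n$ with $Ac=0$ has more than $s$ nonzero entries.*

*(T2) If $\|A^{\mathrm T}y\|_\infty\le1$, then $P_0(y^{\mathrm T}X>1)\le8mL/n$.*

*(T3) Every signed submatrix with $k>s$ columns has at most $b$ rows with $|z_j|>\varepsilon$.*

*(T4) For every set $B$ of at most $b$ rows, a subspace of $\mathbb F_3^B$ of codimension at least $h$ contains the restrictions to $B$ of fewer than $m/2$ columns.*

*Proof* For (T1), there are at most $(2n+1)^s\le e^{m/2}$ vectors with at most $s$ nonzero entries. By (F1), each nonzero one lies in the kernel with probability at most $2^{-m}$.

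For (T2), the half-space $\{v:y^{\mathrm T}v>1\}$ contains no column. By (F2), the failure probability is at most $2e^{2L(m+1)}2^{-4mL}$.

For (T3), a fixed signed submatrix has independent rows, and $\mathbb E\exp(kz_j^2/4)\le\sqrt2$ by comparison with Gaussian moments. Hence $\|z\|_2^2>24L$ has probability at most $2^{m/2}e^{-6Lk}$. There are at most $e^{2Lk}$ signed submatrices with $k$ columns, and

$$\sum_{k>s}2^{m/2}e^{-4Lk}\le2^{1+m/2}e^{-m}.$$

The bound $\|z\|_2^2\le24L$ gives (T3).

For (T4), fix $B$ and the subspace. By (F1), the number of columns is binomial with mean at most $n2^{-h}\le m/3$. It reaches $m/2$ with probability at most $e^{-m/36}$. There are at most $(m+1)^b3^{b^2}=e^{o(m)}$ choices of $B$ and the subspace. □

### 4.2 Entropy of a small half-space

We need a converse of Chernoff's bound whose loss is polynomial in $I(z)$ and does not depend on the dimension. The device of applying (F3) to a truncated function is taken from Devroye and Lugosi [24].

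**Lemma 2** *There is an absolute constant $\gamma_0>0$ such that, for all $y\in\mathbb R^m$ and $z\in[-1,1]^m$,*

$$P_0(y^{\mathrm T}X\ge y^{\mathrm T}z)\ge\gamma_0\,e^{-I(z)}(2+I(z))^{-8}.$$

*Proof* After changing signs and deleting coordinates, we may assume that all $y_j>0$. If $y^{\mathrm T}z\le0$, the probability is at least $1/2$. If $y^{\mathrm T}z=\sum_jy_j$, it equals $e^{-I(z)}$.

Otherwise, rescale $y$ so that $\sum_jy_j\tanh y_j=y^{\mathrm T}z$. The gradient of the convex function $I$ at $(\tanh y_j)_j$ is $y$. Replacing $z$ by this point therefore does not increase $I$, and we may assume $z_j=\tanh y_j$.

In the rest of the proof, $\mathbb P$ and $\mathbb E$ refer to independent signs $X_j$ with means $z_j$. With $W=y^{\mathrm T}(X-z)$, a change of measure gives

$$P_0(y^{\mathrm T}X\ge y^{\mathrm T}z)=e^{-I(z)}\,\mathbb E\big[e^{-W}\mathbf 1_{W\ge0}\big]. \tag{6}$$

Put $\Lambda=2+I(z)$ and $T=\log(20\Lambda)$.

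**Large coordinates.** If $y_j>T$, then $\iota(z_j)\ge1/4$. So there are at most $4\Lambda$ such coordinates. Each has $\mathbb P(X_j=-1)\le e^{-2T}$ and $y_j(1-z_j)\le e^{-T}$. With probability at least $1/2$, all of them equal 1, and their total contribution to $W$ then lies in $[0,1]$. If there are no other coordinates, the lemma follows.

**Small coordinates.** Let $Y$ be the contribution of the coordinates with $y_j\le T$. Its summands have variances $v_j=y_j^2\operatorname{sech}^2y_j$. Since

$$\iota(z_j)=\int_0^{y_j}t\operatorname{sech}^2t\,dt\ge v_j/2,$$

we have $0<v:=\operatorname{Var}Y\le2\Lambda$. The $j$th summand has fourth moment at most $4y_j^2v_j\le4e^{2T}v_j^2$. Hence $\mathbb EY^4\le\kappa v^2$, where $\kappa=3+4e^{2T}$.

Put $a=\frac14\sqrt{v/\kappa}$. Hölder's inequality gives $\mathbb E|Y|\ge4a$, and so

$$2a\le\mathbb EY_+\le a+\sqrt{v\,\mathbb P(Y>a)}.$$

Thus $\mathbb P(Y>a)\ge1/(16\kappa)$, and likewise $\mathbb P(Y<-a)\ge1/(16\kappa)$. For $Z=\min(Y_+,1)$ it follows that

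$$\operatorname{Var}Z\ge\frac{\min(a^2,1)}{(16\kappa)^2}=\frac v{(16\kappa)^3}.$$

Resampling $X_j$ lowers $Z$ by at most $2y_j$. It can do so only if $0<Y<2T+1$ and the new sign is $-1$. The latter event is independent of $Y$ and has probability $(1-z_j)/2\le(1-z_j^2)/2$. By (F3),

$$\operatorname{Var}Z\le2v\,\mathbb P(0<Y<2T+1).$$

The two groups of coordinates are independent. Therefore $\mathbb P(0\le W\le2T+2)\ge\frac14(16\kappa)^{-3}$. Both $\kappa$ and $e^{2T}$ are $O(\Lambda^2)$, so (6) gives the result. □

### 4.3 Flat vectors modulo powers of 3

Let $G$ be the set of integer multiples of $m^{-1/2}$ in $[-\varepsilon,\varepsilon]$. Let $q$ be a power of 3, and write $\mathbb Z_q=\mathbb Z/q\mathbb Z$.

**Definition 4** An integer vector $c$ is *dense* if at least $s/2$ of its entries are prime to 3. It is *$q$-flat* if

$$P_\zeta(c^{\mathrm T}X\equiv w \bmod q)\le3/q\quad\text{for all }w\text{ and all }\zeta\in G.$$

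For $q\ge3$, both properties depend only on $c$ modulo $q$. The next two lemmas show that very few dense vectors fail to be flat.

**Lemma 3** *Let $c$ be uniform on $\mathbb Z_q^J$, let $U\subseteq\mathbb Z_q$ have at most $\delta q$ elements, and let $|\zeta|\le\varepsilon$. If a positive integer $D$ satisfies $((1+\varepsilon)/2)^{|J|-D}\le\theta/2$, then*

$$\mathbb P_c\Big(\max_wP_\zeta(c^{\mathrm T}X\in w+U)>\theta\Big)\le q\,(2\delta/\theta)^D.$$

*Proof* Fix $w$, and draw $X^1,\dots,X^D$ independently from $P_\zeta$. Consider the event that they are linearly independent modulo 3 and that all $c^{\mathrm T}X^l$ lie in $w+U$.

If $P_\zeta(c^{\mathrm T}X\in w+U)>\theta$, this event has conditional probability at least $(\theta/2)^D$. To see this, draw the vectors one at a time and use (F1).

On the other hand, vectors that are independent modulo 3 have a $D\times D$ minor that is a unit of $\mathbb Z_q$. For such vectors, $(c^{\mathrm T}X^l)_l$ is uniform on $\mathbb Z_q^D$. So the event has probability at most $\delta^D$. Compare the two bounds and sum over $w$. □

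**Lemma 4** *Let $s/2\le N\le m$ and $3\le q\le2^{(1-7\varepsilon)N}$. The proportion of vectors in $\mathbb Z_q^N$ that are dense and not $q$-flat is at most*

$$\Delta(q,N)=m^{-m}+\mathbf 1_{\{q\ge m^{1/5}\}}\,m^{-N/11}.$$

*Proof* Let $c$ be uniform. Partition its coordinates into blocks $J_0,\dots,J_R$ with sizes between $\varepsilon N$ and $2\varepsilon N$, so that $R\le1/\varepsilon$. Write $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer. Call $c$ *resonant* if some nonzero $\omega\in\mathbb Z_q$ satisfies

$$\sum_{i\notin J_0}\|\omega c_i/q\|_{\mathbb T}^2\le\sqrt m. \tag{7}$$

**Resonant vectors.** Let $c$ be dense, and let $\omega$ satisfy (7) and have additive order $q'$. At least $s/4$ entries outside $J_0$ are prime to 3, and each contributes at least $1/q'^2$ to (7). Hence $q\ge q'\ge m^{1/5}$.

Fix an $\omega$ of order $q'\ge m^{1/5}$. Under (7), at most $m^{9/10}$ of the distances in the sum exceed $m^{-1/5}$, so at least $N/2$ of them do not. These distances are independent, and each is at most $m^{-1/5}$ with probability at most $2m^{-1/5}+1/q'\le3m^{-1/5}$. The probability that $c$ is dense and resonant is therefore at most

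$$q\,2^N(3m^{-1/5})^{N/2}\le m^{-N/11}.$$

It is zero if $q<m^{1/5}$.

It remains to show that $c$ is neither resonant nor $q$-flat with probability at most $m^{-m}$. Put $K=\exp(m^{1/5})$ and $D=\lfloor\varepsilon N/2\rfloor\ge m^{0.89}$, and fix $\zeta\in G$. Under $P_\zeta$, let $f$ be the law on $\mathbb Z_q$ of $\sum_{i\notin J_0}c_iX_i$. For $1\le\nu\le R$, let $f_\nu$ be the law of the same sum with the block $J_\nu$ also omitted.

**A crude uniform bound.** Apply Lemma 3 to the complement $J$ of $J_0\cup J_\nu$, with $U=\{0\}$ and $\theta=K/q$. Its hypothesis holds because

$$\Big(\frac{1+\varepsilon}2\Big)^{|J|-D}\le2^{-(1-2\varepsilon)(1-5\varepsilon)N}\le\frac1q.$$

Outside an event of probability at most $Rq(2/K)^D$, every $f_\nu$ is bounded by $K/q$. Then $f\le K/q$ as well, since $f$ is the convolution of $f_1$ with a probability law.

**A mean square bound.** Assume these bounds, and assume that $c$ is not resonant. The Fourier coefficients of $f$ satisfy

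$$|\hat f(\omega)|^2=\prod_{i\notin J_0}\big(1-(1-\zeta^2)\sin^2(2\pi\omega c_i/q)\big).$$

The $i$th factor is at most $\exp(-\|2\omega c_i/q\|_{\mathbb T}^2)$. If $\omega\ne0$, then $2\omega\ne0$, so (7) fails for $2\omega$. Some block $J_\nu$ then contributes at least $\varepsilon\sqrt m=m^{2/5}$ to that sum. Hence

$$|\hat f(\omega)|^2\le e^{-m^{2/5}}\sum_{\nu=1}^R|\hat f_\nu(\omega)|^2.$$

Parseval's identity gives $\sum_\omega|\hat f_\nu(\omega)|^2\le K$, and then

$$q\sum_w\big(f(w)-1/q\big)^2\le RKe^{-m^{2/5}}\le K^{-2}.$$

So the set $U=\{w:f(w)>2/q\}$ has at most $qK^{-2}$ elements.

**Removal of the peaks.** The set $U$ does not depend on the entries in $J_0$. Condition on all other entries, and apply Lemma 3 to $J_0$ with the set $-U$ and $\theta=1/K$. The hypothesis holds because $|J_0|-D\ge m^{0.89}$.

Outside an event of probability at most $q(2/K)^D$, the sum $S=\sum_{i\in J_0}c_iX_i$ satisfies $P_\zeta(w-S\in U)\le1/K$ for every $w$. In that case

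$$P_\zeta(c^{\mathrm T}X=w)=\mathbb E f(w-S)\le\frac2q+\frac Kq\cdot\frac1K=\frac3q.$$

Summed over $\zeta\in G$, the exceptional probability is at most $m(R+1)2^m(2/K)^D\le m^{-m}$. □

### 4.4 Rank of the selected columns

The matrix $A$ may have dependent sets of columns far smaller than $m$. The next theorem shows that the centroids of the minimal ones have a deficit of relative entropy, whatever signs are chosen.

**Theorem 3** *Assume (5), with $m$ sufficiently large. With overwhelming probability, there is no signed submatrix $M$ with $k\le m-h+1$ columns, rank $k-1$, and*

$$e^{-I(z)}\le\Theta:=m^{51/50}/n. \tag{8}$$

*Proof* We bound the probability that such an $M$ exists while (T1)–(T4) hold. Let $c\in\mathbb Z^k$ span its kernel, with the greatest common divisor of the entries equal to 1. By (T1), more than $s$ entries of $c$ are prime to 3. In particular, $k>s$. Put $\rho(c)=P_0(c^{\mathrm T}X=0)$.

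**Case 1: $\rho(c)\le2^{-(1-8\varepsilon)k}$.**

We do not use (8) in this case, so the column signs are irrelevant. Put $\ell=m-k+1\ge h$. Some $k-1$ rows of $M$ determine $c$ up to sign, and the other $\ell$ rows are orthogonal to $c$. For a given $k$, the probability is therefore at most

$$\binom nk m^\ell\,2^{-(1-8\varepsilon)k\ell}\le\Big(\frac{en}k\,2^{-(1-9\varepsilon)\ell}\Big)^k. \tag{9}$$

If $\ell\le4L$, then $k=(1-o(1))m$ and $\varepsilon\ell=o(1)$. Since $2^{-\ell}\le m/(3n)$, the base in (9) is at most $e/3+o(1)<0.91$. If $\ell>4L$, the base is at most $e^{-\ell/3}$, and $k\ell\ge m$. The sum over $k$ is exponentially small in $m$.

**Case 2: $\rho(c)>2^{-(1-8\varepsilon)k}$.**

*(Choice of the modulus.)* Let $B=\{j:|z_j|>\varepsilon\}$, so that $|B|\le b$ by (T3). Let $M_B$ consist of these rows, and let $\tau$ be its rank modulo 3. By (T4),

$$|B|-\tau\le h-1\quad\text{if }k\ge m/2. \tag{10}$$

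By a fixed rule that depends only on $M_B$, choose a $\tau\times\tau$ submatrix of $M_B$ that is invertible modulo 3. Call the other $N=k-\tau$ column indices *free*. Modulo any power of 3, a solution of $M_Bc\equiv0$ is determined by its free part $c_F$. The free part of our kernel vector is dense, because $s-b\ge s/2$.

Let $Q$ be the largest power of 3 not exceeding $2^{(1-7\varepsilon)N}$. If $c_F$ were $Q$-flat, conditioning on the other coordinates of $X$ would give

$$\rho(c)\le3/Q\le2^{4+b-(1-7\varepsilon)k}\le2^{-(1-8\varepsilon)k}.$$

This is excluded in Case 2. Every vector is 1-flat. Hence there is a power $q$ of 3, with $3\le q\le Q$, such that $c_F$ is $(q/3)$-flat and not $q$-flat. Flatness at $q/3$ gives

$$P_\zeta(c^{\mathrm T}X\equiv0\bmod q)\le9/q\quad\text{for all }\zeta\in G. \tag{11}$$

*(Change of measure in one row.)* Put $\beta=1-1/L$. Let $X\in\{\pm1\}^k$ have average $\bar X$ with $|\bar X|\le\varepsilon$. Round $\bar X$ toward zero to a point $\zeta\in G$. Then

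$$P_\zeta(\{X\})=2^{-k}\exp\big(k\iota(\bar X)-k\,\mathrm{KL}\big),$$

where $\mathrm{KL}$ is the relative entropy of a sign with mean $\bar X$ with respect to a sign with mean $\zeta$. The chi-square bound gives $\mathrm{KL}\le(\bar X-\zeta)^2/(1-\zeta^2)\le2/m$. Since $\iota(\bar X)\ge\zeta^2/2$,

$$2^{-k}e^{\beta k\iota(\bar X)}\le e^2e^{-k\zeta^2/(2L)}P_\zeta(\{X\}).$$

Moreover, $k>m/(4L)$ gives

$$\sum_{\zeta\in G}e^{-k\zeta^2/(2L)}\le\sum_{l\in\mathbb Z}e^{-l^2/(8L^2)}\le6L.$$

For a uniform row $X$ and any fixed $c$ satisfying (11), we conclude that

$$\mathbb E\Big[e^{\beta k\iota(\bar X)}\,\mathbf 1\{|\bar X|\le\varepsilon,\ c^{\mathrm T}X\equiv0\bmod q\}\Big]\le\frac{400L}q. \tag{12}$$

For the rows in $B$ we use only

$$\mathbb E\,e^{\beta k\iota(\bar X)}\le k+1. \tag{13}$$

This holds because $\bar X$ takes each of its $k+1$ values $t$ with probability at most $e^{-k\iota(t)}$.

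*(Counting the kernel vectors.)* Now fix $k$, the columns, their signs, $B$ and $q$. Then $M$ is a uniform $m\times k$ sign matrix. Consider the event that all of the following hold:

- conditions (8) and (10) are satisfied, and $q\le2^{(1-7\varepsilon)N}$;
- $|z_j|\le\varepsilon$ for all $j\notin B$;
- $Mc\equiv0\bmod q$ for some $c\in\mathbb Z_q^k$ whose free part is dense, $(q/3)$-flat and not $q$-flat.

The indicator of (8) is at most $\Theta^{\beta k}\prod_je^{\beta k\iota(z_j)}$. Condition on $M_B$. By Lemma 4, there are at most $\Delta(q,N)q^N$ candidates for $c$, and each satisfies (11). For each candidate, apply (12) to the $m-|B|$ remaining rows, which are independent. Then average over $M_B$ using (13). The event has probability at most

$$\Theta^{\beta k}(m+1)^b(400L)^m\,\max_\tau\ \Delta(q,k-\tau)\,q^{\,k-m+|B|-\tau}, \tag{14}$$

where the maximum is over the values of $\tau$ that the event permits.

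This maximum is at most $m^{-m/25}$, for the following reasons.

- If $k\ge m/2$, then (10) and $k\le m-h+1$ show that the exponent of $q$ is at most 0. Also $\Delta\le m^{-m}+m^{-(m/2-b)/11}$.
- If $k<m/2$, the exponent of $q$ is at most $-m/3$. The second term of $\Delta$ occurs only for $q\ge m^{1/5}$. So the product is at most $m^{-m}+m^{-m/15}$.

*(Union bound.)* There are at most $(2en/k)^k$ choices of columns and signs. Also $\Theta^\beta\le e\Theta$, because $\Theta\ge1/n=e^{-L}$. The powers of $n$ now cancel:

$$\Big(\frac{2en}k\Big)^k\Theta^{\beta k}\le\Big(\frac{2e^2m^{51/50}}k\Big)^k\le(60Lm^{1/50})^m.$$

There are $e^{o(m)}$ choices of $k$, $B$ and $q$. By (14), Case 2 has probability at most

$$e^{o(m)}\big(24000\,L^2m^{-1/50}\big)^m.$$

This is at most $e^{-m}$ for large $m$, since $L^2\le m^{1/250}$. □

### 4.5 Stability

We can now prove the main result.

**Theorem 4** *There are absolute constants $\gamma>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $m<n\le\exp(m^{1/500})$, and let $A$ be uniform on $\{\pm1\}^{m\times n}$. With probability at least $1-e^{-\gamma m}$, both statements below hold.*

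*(a) For every $y$ with $\|A^{\mathrm T}y\|_\infty=1$ and $\operatorname{rank}A_{E(y)}\le m-\log_2(3n/m)$, the columns of $A_{E(y)}$ are linearly independent.*

*(b) For every $\eta>0$ and every $r$ that is regular for $(\Phi,\eta)$, each positive equilibrium with*

$$n_a\le m-\log_2(3n/m)$$

*has $\operatorname{rank}\Phi_\Gamma=n_a$, is locally exponentially stable, and outputs the unique solution of (1).*

*Proof* Assume the conclusions of Lemma 1 and Theorem 3.

(a) Suppose that the columns in $E(y)$ are dependent and that their span $V$ has dimension at most $m-h$. Take a minimal dependent subset, and multiply each of its columns $a_i$ by the sign $a_i^{\mathrm T}y$. This gives a signed submatrix with $k\le m-h+1$ columns and rank $k-1$. Its centroid satisfies $z\in V$ and $y^{\mathrm T}z=1$.

Let $y'=y+w$ with $w\in V^\perp$ small. Then $\|A^{\mathrm T}y'\|_\infty=1$ and $y'^{\mathrm T}z=1$. For a sign vector $X\notin V$, the equation $y'^{\mathrm T}X=1$ confines $w$ to a proper affine subspace of $V^\perp$. We can therefore choose $w$ so that all sign vectors with $y'^{\mathrm T}X=1$ lie in $V$. By (T2) and (F1),

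$$P_0(y'^{\mathrm T}X\ge y'^{\mathrm T}z)\le\frac{8mL}n+2^{-h}\le\frac{9mL}n.$$

If $I(z)>L$, then $e^{-I(z)}<1/n$, and (8) holds. If $I(z)\le L$, Lemma 2 gives

$$e^{-I(z)}\le9\gamma_0^{-1}(2+L)^9\,\frac mn\le\frac{m^{51/50}}n,$$

because $9/500<1/50$. In either case (8) holds, which contradicts Theorem 3.

(b) By regularity, $\operatorname{rank}\Phi_E=\operatorname{rank}\Phi_\Gamma\le n_a$. By (a), the columns of $\Phi_E$ are independent. Hence $|E|\le n_a$, so $E=\Gamma$. Theorem 1(a) completes the proof. □

Part (a) makes no reference to the observation, but part (b) does need regularity. Indeed, the first coordinate vector $y=e_1$ saturates every column. By (3), every nonempty set of columns is then the active set for some observation, including the dependent sets found in [11].

Theorems 2 and 4 together locate the threshold. Let $n_{\rm crit}(A)$ be the least $k$ with the following property: for some $\eta>0$ and a set of observations of positive Lebesgue measure, there is a positive equilibrium with $k$ active neurons that is not asymptotically stable.

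**Corollary 1** *Let $m\ge m_0$ and $2m\le n\le\exp(m^{1/500})$, and put $h_0=\lfloor\log_2(n/m)\rfloor$. With overwhelming probability,*

$$m-n_{\rm crit}(A)\in\{h_0,\ h_0+1,\ h_0+2\}.$$

*With overwhelming probability, the smallest dimension of a non-simplex face of $\operatorname{conv}\{\pm a_1,\dots,\pm a_n\}$ lies between $m-h_0-3$ and $m-h_0-1$.*

*Proof* Theorem 2 gives $m-n_{\rm crit}\ge h_0$. Theorem 4(b) gives $m-n_{\rm crit}<\log_2(3n/m)<h_0+3$.

Each nonempty proper face of the polytope is the convex hull of the signed columns in some $E(y)$. Its dimension is $\operatorname{rank}A_{E(y)}-1$. By (T1), the points $\pm a_i$ are distinct, and each is a vertex because it is a vertex of the cube. So the face is a simplex exactly when the columns of $A_{E(y)}$ are independent. Now use Theorem 4(a) and the saturated set constructed in Theorem 2. □

## 5 Example

The obstruction of Theorem 2 can be checked by hand. Take $m=4$, $n=8$ and $\eta=2$, and let the columns of $A$ be all sign vectors with first entry 1. The feasible fits $\Phi x$ fill the cube $[-1,1]^4$.

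Let $r_1,r_2>2$ and $|r_3|,|r_4|<1$, with $|r_3|\ne|r_4|$. Since $\Phi\Phi^{\mathrm T}=2\,\mathrm{Id}$, condition (4) holds. The optimal fit is $(1,1,r_3,r_4)$, and the multiplier is $\lambda=r_1+r_2-2$.

The four columns $(1,1,\alpha,\alpha')$, with $\alpha,\alpha'\in\{\pm1\}$, are saturated and have rank 3. Give them the outputs

$$x_{\alpha\alpha'}=\tfrac12(1+\alpha r_3)(1+\alpha'r_4)+\alpha\alpha't,$$

and set the other outputs to zero. Every $t$ that keeps these four numbers nonnegative gives a positive equilibrium. At either end of this interval, $3=m-h_0$ neurons are active. None of these equilibria is asymptotically stable.

The experiments in [4] use, for example, $n=512$ with about 95 measurements and $n=4096$ with about 475. For $(m,n)=(95,512)$ and $(475,4096)$, Theorem 2 gives failures with at most 93 and 472 active neurons, for every $\pm1$ matrix. The observations it constructs have three or four very large entries, so they differ from the sparse signals with small noise tested in [4]. Theorem 4 is asymptotic and does not certify matrices of these sizes.

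## 6 Concluding remark

For a $\pm1$ measurement matrix, having fewer active neurons than measurements does not guarantee that an optimal equilibrium of the LASSO–LPNN is asymptotically stable. Every matrix with $2m\le n<m2^m$ needs a margin of more than $\lfloor\log_2(n/m)\rfloor$ measurements. For a large random matrix with $m<n\le\exp(m^{1/500})$, a margin of $\log_2(3n/m)$ is, with high probability, enough for all positive equilibria at all regular observations.

These stability statements are local. The exponent $1/500$ has not been optimized, and we do not know whether Theorem 4 extends to all $n=e^{o(m)}$. We also leave open which of the three values in Corollary 1 occurs.
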